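\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathbf I}

\begin{document}

\title{Exact finite-time landing of a rigid-body quadrotor by image-based visual servo control with ideal sensing and actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper addresses the landing of a quadrotor on a planar pad by Image-Based Visual Servo (IBVS) control. Existing proofs of collision-free convergence to the pad from an image centroid and optical flow treat the thrust vector as a control input. Here the complete rigid-body model is used, with thrust magnitude and torque as inputs. The proposed controller is a static function of the centroid and apparent size of the pad, the translational optical flow, the attitude quaternion and the angular velocity. From every initial state above the landing plane, it keeps the height positive until touchdown and brings the position error and the velocity to zero, either in finite time or exponentially at an assigned rate. The mass, the inertia and the size of the pad are unknown. The force and torque disturbances are continuous and bounded, and the only bound known to the controller is a positive lower bound on the normal component of weight plus disturbance. The thrust remains positive and bounded. If the disturbances have two bounded continuous derivatives, the torque is also bounded and the acceleration vanishes at touchdown. The feedback gains diverge as the height tends to zero, and the results assume exact measurements at every attitude and actuators without delay or saturation.
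\end{abstract}

\section{Introduction}\label{sec:intro}

A camera and an inertial measurement unit (IMU) are often the only navigation sensors that a small aerial vehicle can carry. A single camera does not measure distance, but it does measure position and velocity divided by the height above a textured plane. Image-Based Visual Servo (IBVS) controllers feed these ratios back directly. For landing, the division by the height is useful: the translational optical flow produces a damping force whose coefficient diverges near the ground, and this prevents impact.

Tang, Cunha, Cabecinhas, Hamel and Silvestre \cite[Th.~1]{tang21} proved that a linear combination of a spherical image centroid and the optical flow drives position, velocity and acceleration to zero while the height stays positive. Their theorem assumes known weight and no disturbance. The convergence is not exponential, since their proof shows that the height is not integrable in time. With disturbances, they obtain a bounded horizontal error \cite[Prop.~1]{tang21}. Serra et al.\ \cite{serra16}, using a different centroid, obtain exponential convergence under bounded disturbances.

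Both works assume that any requested force is produced instantaneously. A quadrotor, however, must rotate to redirect its thrust. The usual justification is that the attitude loop is much faster than the translational loop. This cannot hold up to touchdown with fixed attitude gains, because the bandwidth of the translational loop grows like the inverse of the height.

This paper proves a landing theorem for the complete model. The bandwidth of the attitude loop is scheduled by image features so that the required separation of time scales appears before the vehicle can reach the ground, whatever its mass and inertia. Sensors and actuators are ideal, and a positive lower bound on the normal component of weight plus disturbance is known. The contributions are: 1) collision-free convergence to the center of the pad from every initial position above the plane and every initial velocity, attitude and angular velocity, with positive bounded thrust, under continuous bounded disturbances; 2) touchdown in finite time, or at an assigned exponential rate, along a path that is asymptotically normal to the pad; 3) bounded torque and vanishing terminal acceleration when the disturbances have two bounded continuous derivatives, although the gains are unbounded. No gain is required to be sufficiently large.

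Section \ref{sec:model} gives the model and the control architecture. Section \ref{sec:features} states the assumptions and defines the image features. Section \ref{sec:controller} contains the control law, the main theorem, and two propositions on the force-actuated model. Section \ref{sec:conclusion} concludes, and the proofs are in the Appendix. The work is theoretical and reports no simulations or experiments.

\subsection{Related Work}

Landing by regulation of the optical flow was analyzed in \cite{herisse12,rosa14}. The strongest landing guarantee of this kind known to the author is that of \cite{serra16}, restated in \cite[Th.~V.1]{dong24}. For the force-actuated model, with a known bound on the normal disturbance, the height stays positive and the position and velocity converge exponentially to zero. The centroid used below is taken from that work. The loss of stability of fixed-gain optical flow control near the ground in the presence of sampling or delay was studied by de Croon \cite{decroon16}. One remedy is to lower the translational gain during the descent \cite{ho18}. The recent work \cite{alves26} weighs this reduction against disturbance rejection down to the height of the landing gear. It takes the attitude loop to be fast and leaves a steady offset under wind.

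The attitude dynamics have been included in related problems. Hierarchical controllers with bounded gains are analyzed by singular perturbations in \cite{bertrand11}, and dynamic IBVS regulation relative to a planar target is treated in \cite{fink17}. Finite-time disturbance rejection for rotorcraft in free flight is studied in \cite{wang23}. The prescribed performance controller of \cite{lapandic22} needs no model parameters and is illustrated on a landing task. It uses metric position and velocity, confines the errors to funnels of positive terminal width, and assumes that the thrust never vanishes and that roll and pitch stay away from $\pm\pi/2$.

Several ingredients of the design are borrowed. The apparent size is a standard image moment \cite{tahri05}, which is used to rescale the optical flow in \cite{zhong22}. The finite-time descent profile is the one along which the time to contact decreases at a constant rate \cite{lee76}. The torque has the proportional-derivative structure in modified Rodrigues parameters of \cite{tsiotras96}. The use of diverging gains to obtain exact convergence with bounded inputs comes from prescribed-time control \cite{song17} and asymptotic funnel control \cite{leetrenn19}, where the growth is driven by a clock. Here it is driven by the height, which is itself a controlled variable. The new elements are the gain schedule, the thrust allocation, and the global analysis of the coupled loops up to the singular point of touchdown.

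\section{Quadrotor Modeling and Control Architecture}\label{sec:model}

Let $\{I\}$ be an inertial frame whose third axis $\eta=e_3$ is normal to the landing plane and points into it. For $x\in\R^3$, write $x_3=\eta^\top x$ and let $x_\times$ be the matrix of the cross product with $x$. Set $\pi_\eta=I_3-\eta\eta^\top$. The position and velocity of the vehicle in $\{I\}$ are $\xi$ and $v$, its attitude is $R\in SO(3)$, and its angular velocity in the body frame is $\Omega$. The model is that of \cite{tang21}, with an additional torque disturbance $\tau$:
\begin{align}
\dot\xi&=v, & m\dot v&=-F+G(t), \qquad G(t):=mge_3+\triangle(t), \label{eq:trans}\\
\dot R&=R\Omega_\times, & \J\dot\Omega&=-\Omega_\times\J\Omega+\Gamma+\tau(t), \label{eq:rot}\\
F&=F_T\,b, & b&:=Re_3. \label{eq:F}
\end{align}
The inputs are the thrust $F_T\ge0$ and the torque $\Gamma\in\R^3$. The mass $m>0$ and the symmetric positive definite inertia matrix $\J$ are unknown. The disturbance $\triangle$ may include the correction to gravity for an inclined plane. It may also include the inertial force due to a translating pad, in which case $\xi$ and $v$ are relative to the pad.

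The attitude is represented by the modified Rodrigues parameters $\sigma=\mathsf q_v/(1+\mathsf q_0)\in\R^3$. Here $(\mathsf q_0,\mathsf q_v)$ is a unit quaternion of $R$, continuous in time, with $\mathsf q_0(0)\ge0$. Every initial attitude has such a representation, and the proof shows that $\sigma$ stays bounded. One has \cite{tsiotras96}
\begin{equation}\label{eq:mrp}
\dot\sigma=B(\sigma)\Omega,\qquad
B(\sigma)=\tfrac14\big[(1-\|\sigma\|^2)I_3+2\sigma_\times+2\sigma\sigma^\top\big],\qquad
B^\top B=\Big(\frac{1+\|\sigma\|^2}{4}\Big)^2I_3 .
\end{equation}
In particular $\|B^{-1}\|\le4$, and the smooth map $\sigma\mapsto b(\sigma)$ is Lipschitz with constant $4$.

\subsection{Control architecture}

The controller is hierarchical. An outer loop computes a desired force $F_d$ from the images, and an inner loop turns $b$ towards $F_d$. The two loops are analyzed together.

A calculation at frozen height $d$ motivates the design. It is not used in the proofs. Near hover, a horizontal coordinate obeys $\ddot x=-g\theta$. Suppose that the outer loop requests $mg\theta_d=k_px+k_d\dot x/d$ and that the inner loop is $\ddot\theta+c_1\dot\theta+c_0\theta=c_0\theta_d$. The characteristic polynomial is
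\[
s^4+c_1s^3+c_0s^2+\frac{c_0k_d}{md}\,s+\frac{c_0k_p}{m},
\]
which can be Hurwitz only if $d>k_d/(mc_1)$. Raising the attitude gains lowers this critical height but does not remove it. The attitude gains are therefore made to depend on the image.

\section{Environment and Image Features}\label{sec:features}

\begin{assumption}\label{ass:pad}
The landing plane is textured and its normal $\eta$ is known. It carries $n\ge2$ distinct markers at unknown positions $s_1,\dots,s_n$. The center of the pad is their barycenter, which is the origin of $\{I\}$.
\end{assumption}

\begin{assumption}\label{ass:sensors}
The attitude, the angular velocity, the directions from the center of mass to the markers, and the translational optical flow are measured exactly whenever the vehicle is above the plane. The inputs $F_T$ and $\Gamma$ are applied without delay or saturation.
\end{assumption}

\begin{assumption}\label{ass:dist}
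The disturbances $\triangle$ and $\tau$ are continuous and bounded on $[0,\infty)$. A constant $f_0$ is known such that
\begin{equation}\label{eq:f0}
0<f_0<\inf_{t\ge0}G_3(t).
\end{equation}
\end{assumption}

Condition \eqref{eq:f0} says that the vehicle falls towards the plane when its thrust is $f_0$. No upper bound on the disturbances or their derivatives is known to the controller.

\subsection{Image features on the landing plane}

Let $d=-\xi_3>0$ be the height. The spherical image of the $i$th marker, expressed in $\{I\}$, is $p_i=(s_i-\xi)/\|s_i-\xi\|$. The landing controller of \cite{tang21} uses the spherical centroid $q_t=-\frac1n\sum_ip_i$. The features used here are
\begin{equation}\label{eq:features}
\bar q:=-\frac1n\sum_{i=1}^n\frac{p_i}{\eta^\top p_i},\qquad
h:=\Big(\frac1n\sum_{i=1}^n\Big\|\frac{p_i}{\eta^\top p_i}+\bar q\Big\|^2\Big)^{-1/2}.
\end{equation}
The first is the centroid of \cite{serra16}, a version of which serves in \cite{tang21} for crossing a window. The second is the inverse of the apparent size of the pad. Neither requires matching the markers to a reference image. Since $p_i/(\eta^\top p_i)=(s_i-\xi)/d$,
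\begin{equation}\label{eq:qh}
\bar q=\frac\xi d,\qquad h=\frac dr,\qquad r:=\Big(\frac1n\sum_{i=1}^n\|s_i\|^2\Big)^{1/2},
\end{equation}
where $r>0$ is unknown. Write $\bar q=w-\eta$ with $w=\pi_\eta\bar q$, and note that $\|\bar q\|\ge1$.

\subsection{Image kinematics and translational optical flow}

The translational optical flow is $\phi=v/d$. Its computation from the image motion is described in \cite{herisse12}. Differentiating \eqref{eq:qh} gives
\begin{equation}\label{eq:kin}
\dot h=-\phi_3h,\qquad \dot{\bar q}=\phi+\phi_3\bar q,\qquad \frac{d}{dt}(h\phi)=\frac{G-F}{M},\qquad M:=mr.
\end{equation}

\section{Controller Design}\label{sec:controller}

\subsection{Landing with the complete dynamics}

Choose any constants such that
\begin{equation}\label{eq:gains}
k,\ k_R,\ k_\Omega,\ \mu>0,\qquad \kappa>\gamma>0,\qquad a>1,\qquad 0\le\nu<\tfrac14,
\end{equation}
and let $K=\kappa\pi_\eta+\gamma\eta\eta^\top$. The desired optical flow is $-h^{-\nu}K\bar q$. The scaled flow error and the desired force are
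\begin{equation}\label{eq:Fd}
z=h^{1-a}\big(\phi+h^{-\nu}K\bar q\big),\qquad
f=f_0+k\max\{z_3,0\},\qquad
F_d=f\eta+k\pi_\eta z .
\end{equation}
The desired thrust direction $b_d=F_d/\|F_d\|$ satisfies $b_{d,3}>0$. The smallest rotation taking $e_3$ to $b_d$ has modified Rodrigues parameters
\begin{equation}\label{eq:sigmad}
\sigma_d=\frac{\eta\times b_d}{1+b_{d,3}+\sqrt{2(1+b_{d,3})}} .
\end{equation}
Thus $b(\sigma_d)=b_d$ and $\|\sigma_d\|\le1$. Since $f\ge f_0>0$, the map $z\mapsto\sigma_d$ is globally Lipschitz. The thrust and the torque are
\begin{align}
F_T&=\frac{f}{\max\{b_3,\ b_{d,3}/2\}}, \label{eq:thrust}\\
\Gamma&=-\lambda^2k_RB(\sigma)^\top(\sigma-\sigma_d)-\lambda k_\Omega\Omega,\qquad
\lambda=\frac{N^4}{h^a},\qquad N=\max\{h^{-\mu},\|z\|,\|\bar q\|\}. \label{eq:torque}
\end{align}
The allocation \eqref{eq:thrust} ensures, at every attitude, that
\begin{equation}\label{eq:alloc}
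f_0\le F_T\le2\|F_d\|,\qquad F_3\le f,\qquad F_3=f\ \text{ if }\ b_3\ge b_{d,3}/2 .
\end{equation}
The vehicle therefore never receives more lift than requested, which forces it to descend. The descent in turn makes the inner bandwidth $\lambda$ dominate the outer one, which is of order $h^{-a}$.

The closed-loop vector field is continuous in time and locally Lipschitz in $(\xi,v,\sigma,\Omega)$ on the open set $\{d>0\}\subset\R^{12}$. Each initial state in this set has a unique maximal solution, whose interval of existence is denoted by $[0,T)$.

\begin{thm}\label{th:landing}
Consider the system \eqref{eq:trans}--\eqref{eq:F} under Assumptions \ref{ass:pad}--\ref{ass:dist}, with the control law \eqref{eq:gains}--\eqref{eq:torque}. For every initial state with $d(0)>0$, the following assertions hold.
\begin{enumerate}
\item The height is positive on $[0,T)$ and tends to zero as $t\to T$. If $\nu=0$, then $T=\infty$ and $e^{\gamma t}d(t)$ has a finite positive limit. If $\nu>0$, then $T<\infty$ and
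\[
d(t)\sim r\big(\nu\gamma(T-t)\big)^{1/\nu}\qquad\text{as }t\to T.
\]
\item The thrust is bounded and satisfies $F_T\ge f_0$. The state $(\xi,v)$ is bounded and tends to zero as $t\to T$. More precisely, for every $\delta$ with $0<\delta<\min\{\kappa/\gamma-1,\ a-1+\nu\}$,
\[
\|\pi_\eta\xi\|=O(d^{1+\delta}),\qquad \|v\|=O(d^{1-\nu}).
\]
\item If $\triangle$ and $\tau$ have bounded continuous first derivatives, then $\Omega$ is bounded and $\|\dot v\|=O(d^{1-2\nu})$.
\item If they also have bounded continuous second derivatives, then $\Gamma$ is bounded. In the nominal case $\triangle\equiv\tau\equiv0$, one has $(R,\Omega,F_T,\Gamma)\to(I_3,0,mg,0)$ as $t\to T$.
\end{enumerate}
The bounds may depend on the initial state, the gains, the vehicle, the pad and the disturbances.
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
The two derivatives in Item 4 reflect the underactuation. A vehicle at rest must have $b=G/\|G\|$, and the torque acts on $\ddot b$. Some lower bound such as \eqref{eq:f0} is needed by any static law: if the force produced at a point of rest equals an admissible constant $G$, the vehicle can stay at that point.
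\end{remark}

\begin{remark}
The proof uses only that $h=d/r$ for some constant $r>0$. Hence $h$ may instead be generated by $\dot h=-\phi_3h$, $h(0)=1$, which gives $r=d(0)$. With this one controller state, Theorem \ref{th:landing} holds with the visual measurements $(\bar q,\phi)$ of \cite{serra16}, and a single marker is enough.
\end{remark}

\subsection{Landing with the force as input}

For comparison with \cite{tang21,serra16}, consider \eqref{eq:trans} alone, with $F\in\R^3$ as the input. Finite-time landing then holds with no sign condition on $G_3$.

\begin{prop}\label{prop:force}
Consider \eqref{eq:trans} with $F=F_d$ given by \eqref{eq:gains}--\eqref{eq:Fd}. Let $\triangle$ be continuous and bounded, and let $f_0$ be any real number less than $\inf_tG_3(t)$. For every initial state with $d(0)>0$, the force is bounded, and Item 1 of Theorem \ref{th:landing} and the assertions on $(\xi,v)$ in Item 2 hold. If $\triangle$ has a bounded continuous derivative, then $\|\dot v\|=O(d^{1-2\nu})$.
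\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

The next result explains why the spherical centroid has been replaced. It applies to both landing laws of \cite{tang21}, whatever their gains.

\begin{prop}\label{prop:spherical}
Let Assumption \ref{ass:pad} hold and fix $f_0>0$. Let $\mathcal F(q,\phi)$ be of class $C^2$ on $\{q_3<0\}\times\R^3$, and suppose that for each $q$ there is $\phi^*>0$ with $\eta^\top\mathcal F(q,\phi^*\eta)>f_0$. Then, for every marker $s_j$, there is a bounded disturbance $\triangle$, with two bounded continuous derivatives and satisfying \eqref{eq:f0}, for which \eqref{eq:trans} with $F=\mathcal F(q_t,\phi)$ has a solution converging to $s_j$. In particular, such a law does not always land at the center of the pad.
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

An IBVS landing controller has been proposed for the rigid-body model of a quadrotor with unknown mass and inertia. Under Assumptions \ref{ass:pad}--\ref{ass:dist}, it reaches the center of the pad with zero velocity from every initial state above the plane, in finite time if desired, and without earlier contact. The thrust is positive and bounded. The torque is bounded when the disturbances have two bounded continuous derivatives.

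The result removes the hypothesis of an infinitely fast attitude loop and keeps the other idealizations of the earlier landing theorems. Because the gains diverge at touchdown, no robustness to noise, sampling or motor lag is claimed. Limits on the field of view and on the individual rotor thrusts are not enforced, and the transient inputs can be large. It remains to quantify the landing accuracy that survives when the gains are capped.

\appendix

\subsection{Proof of Theorem \ref{th:landing}}

The letters $c$ and $C$ denote positive constants that are independent of time and may change from line to line. The symbol $o(1)$ refers to $t\to T$, and ``near $T$'' means on some interval $[t_1,T)$. Differential inequalities for locally Lipschitz functions hold almost everywhere. In particular, a nonnegative such function has zero derivative at almost every point where it vanishes, so norms and square roots of positive definite quadratic forms can be differentiated in the usual way.

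Two lemmas are needed. The first is a global estimate for the attitude loop with variable bandwidth. Define
\begin{align}
V_\sigma(x,y)&=\tfrac12k_R\|x\|^2+\tfrac12y^\top\J y+\epsilon\,y^\top\J B(\sigma)^{-1}x,\notag\\
Q_\sigma(x,y)&=k_\Omega\|y\|^2+\epsilon\big(k_R\|x\|^2+k_\Omega y^\top B(\sigma)^{-1}x-y^\top\J y\big).\notag
\end{align}
Since $\|B^{-1}\|\le4$, Young's inequality shows that, for every sufficiently small $\epsilon>0$ and uniformly in $\sigma$,
\begin{equation}\label{eq:VQ}
c(\|x\|^2+\|y\|^2)\le V_\sigma\le C(\|x\|^2+\|y\|^2),\qquad
Q_\sigma\ge\tfrac12\epsilon k_R\|x\|^2+\tfrac12k_\Omega\|y\|^2 .
\end{equation}

\begin{lem}\label{lem:att}
Let $\tilde\sigma=\sigma-\sigma_d$ and $\omega=\Omega/\lambda$. For sufficiently small $\epsilon$, the function $W=V_\sigma(\tilde\sigma,\omega)^{1/2}$ satisfies, on $[0,T)$,
\begin{equation}\label{eq:W}
\dot W\le-c\lambda W+C\frac{|\dot\lambda|}{\lambda}W+C\|\dot\sigma_d\|+C\frac{\|\tau\|}{\lambda}.
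\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:rot}, \eqref{eq:mrp} and \eqref{eq:torque},
\begin{equation}\label{eq:att}
\dot{\tilde\sigma}=\lambda B\omega-\dot\sigma_d,\qquad
\J\dot\omega=-\lambda\big(\omega_\times\J\omega+k_RB^\top\tilde\sigma+k_\Omega\omega\big)+\frac{\tau-\dot\lambda\J\omega}{\lambda}.
\end{equation}
With $Y=B^{-1}\tilde\sigma$, it follows that
\begin{align*}
\frac{d}{dt}W^2={}&-\lambda Q_\sigma(\tilde\sigma,\omega)-\epsilon\lambda Y^\top\omega_\times\J\omega-\epsilon\,\omega^\top\J B^{-1}\dot BY\\
&-\big(k_R\tilde\sigma+\epsilon B^{-\top}\J\omega\big)^\top\dot\sigma_d+(\omega+\epsilon Y)^\top\frac{\tau-\dot\lambda\J\omega}{\lambda}.
\end{align*}
Equation \eqref{eq:mrp} and $\|\sigma_d\|\le1$ give
\[
(1+\|\sigma\|)\|Y\|\le8,\qquad \|\dot B\|\le C(1+\|\sigma\|)\|\dot\sigma\|,\qquad \|B^{-1}\|\,\|\dot\sigma\|=\lambda\|\omega\|.
\]
The second and third terms are therefore bounded by $C\epsilon\lambda\|\omega\|^2$, with $C$ independent of $\epsilon$. By \eqref{eq:VQ}, for small $\epsilon$ the first three terms sum to at most $-c\lambda W^2$. Since $\|Y\|\le4\|\tilde\sigma\|$, the last two are bounded by $CW(\|\dot\sigma_d\|+\|\tau\|/\lambda)+CW^2|\dot\lambda|/\lambda$. This proves \eqref{eq:W}.
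\end{proof}

Fix such an $\epsilon$. The second lemma is an elementary small-gain argument that allows two different time scales.

\begin{lem}\label{lem:gain}
Let $u_1,u_2\ge0$ be locally Lipschitz and $\varepsilon_1,\varepsilon_2>0$ continuous on $[t_1,T)$. Suppose that
\[
\varepsilon_1\dot u_1\le-cu_1+Cu_2+\varrho,\qquad
\varepsilon_2\dot u_2\le-cu_2+o(1)\,u_1+\varrho,
\]
where $\varrho(t)\ge0$ is bounded. Then $u_1$ and $u_2$ are bounded. They tend to zero if, in addition, $\varrho\to0$ and $\int^Tdt/\max\{\varepsilon_1,\varepsilon_2\}=\infty$.
\end{lem}
\begin{proof}
Let $A=\max\{1,2C/c\}$ and $\bar u=\max\{u_1,Au_2\}$. At almost every time near $T$, one has $\varepsilon_i\dot{\bar u}\le-\frac c2\bar u+A\varrho$, where $i$ is an index attaining the maximum. Hence $\dot{\bar u}\le-c\bar u/(4\max\{\varepsilon_1,\varepsilon_2\})$ whenever $\bar u\ge4A\varrho/c$. Both assertions follow.
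\end{proof}

\begin{proof}[Proof of Theorem \ref{th:landing}]
From \eqref{eq:Fd},
\begin{equation}\label{eq:phi}
\phi=h^{a-1}z-h^{-\nu}K\bar q,\qquad \phi_3=h^{a-1}z_3+\gamma h^{-\nu}.
\end{equation}
Differentiating $h^az=h\phi+h^{1-\nu}K\bar q$ and $w=\pi_\eta\bar q$ with the help of \eqref{eq:kin} yields
\begin{align}
h^a\dot z&=\frac{G-F}{M}+E,\qquad E:=h^{1-\nu}K(\phi+\nu\phi_3\bar q)+ah^a\phi_3z, \label{eq:z}\\
\dot w&=-(\kappa h^{-\nu}-\phi_3)w+h^{a-1}\pi_\eta z. \label{eq:w}
\end{align}
Three preliminary steps show that the vehicle descends, that the attitude error becomes small, and that the solution can end only at zero height. The four items are then proved in order.

\medskip
\emph{Step 1: descent at any attitude.}
Let $u=-\dot h=h\phi_3$ and $y=h^az_3=u-\gamma h^{1-\nu}$. When $y\le0$ one has $f=f_0$, so \eqref{eq:f0}, \eqref{eq:kin} and \eqref{eq:alloc} give
\[
M\dot u=G_3-F_3\ge\inf_tG_3-f_0>0.
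\]
At a zero of $y$, one has $u>0$ and therefore $\dot y=\dot u+\gamma(1-\nu)h^{-\nu}u>0$. Thus the condition $y\ge0$ is forward invariant.

Let $t_0$ be the first time at which $y\ge0$, with $t_0=T$ if there is none. On $[0,t_0)$, $\ddot h\le-c$ and $h>0$. Hence $t_0<\infty$ and $h$ is bounded on this interval. Afterwards,
\begin{equation}\label{eq:descent}
z_3\ge0,\qquad F_d=f_0\eta+kz,\qquad \dot h\le-\gamma h^{1-\nu}\qquad\text{on }[t_0,T).
\end{equation}
It follows that $h$ is bounded on $[0,T)$ and that, for each $h_*>0$, the set $\{t:h(t)\ge h_*\}$ is bounded.

\medskip
\emph{Step 2: the attitude error.}
Recall that $N\ge1$. Since $h$ is bounded, \eqref{eq:phi} gives $h^\nu\|\phi\|\le CN$. Also $\|F\|\le CN$ by \eqref{eq:alloc}. Equations \eqref{eq:kin} and \eqref{eq:z} then give
\[
h^a|\dot h|/h\le CN,\qquad h^a\|\dot{\bar q}\|\le CN^2,\qquad h^a\|\dot z\|\le CN^2 .
\]
Consequently
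\[
h^a|\dot N|\le CN^2,\qquad h^a|\dot\lambda|/\lambda\le CN,\qquad h^a\|\dot\sigma_d\|\le CN^2.
\]
Since $h^a\lambda=N^4$, Lemma \ref{lem:att} shows that $U=N^2W$ satisfies
\[
h^a\dot U\le-cN^4U+CNU+CN^4 .
\]
Whenever $U\ge U_0:=2C/c$, this gives $h^a\dot U\le(CN-\frac c2N^4)U$. The factor $CN-\frac c2N^4$ is bounded above. Because $N\ge h^{-\mu}$, it is negative when $h$ is less than some $h_*>0$. The derivative of $\log\max\{U,U_0\}$ is thus bounded above on the bounded set $\{t:h(t)\ge h_*\}$ and is nonpositive elsewhere. Hence $U$ is bounded, that is,
\begin{equation}\label{eq:atterr}
\|\sigma-\sigma_d\|+\|\omega\|\le CN^{-2}\qquad\text{on }[0,T).
\end{equation}

\medskip
\emph{Step 3: the end of the solution.}
The claim is that $t_0<T$ and $h\to0$. If $T=\infty$, this follows from Step 1. Let $T<\infty$. Near $T$, the function $h$ is concave or decreasing, so it has a limit.

Suppose that this limit is positive. Then $h$ is bounded away from zero, and $\|F\|\le C(1+\|z\|)\le C(1+\|\xi\|+\|v\|)$. By Gronwall's inequality $(\xi,v)$ is bounded. So are $N$ and $\lambda$ and, by \eqref{eq:atterr}, $\sigma$ and $\Omega$. The solution then stays in a compact subset of $\{d>0\}$, which contradicts maximality. Thus $h\to0$. If $t_0=T$, concavity gives $\lim_{t\to T}u\ge h(0)/T>0$, whereas $u<\gamma h^{1-\nu}\to0$. Hence $t_0<T$, and the claim is proved.

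In particular $N\to\infty$. Now $b_{d,3}\ge f_0/\|F_d\|\ge c/N$, while $\|b-b_d\|\le C/N^2$ by \eqref{eq:atterr}. Therefore $b_3\ge b_{d,3}/2$ near $T$. There $F=fb/b_3$ and $F_d=fb_d/b_{d,3}$, so that
\[
\|F-F_d\|\le\frac{f}{b_3}\Big(1+\frac1{b_{d,3}}\Big)\|b-b_d\|\le CN\cdot CN\cdot CN^{-2}.
\]
Together with \eqref{eq:descent}, this gives, near $T$,
\begin{equation}\label{eq:force}
F_3=f_0+kz_3,\qquad \|F-f_0\eta-kz\|\le C .
\end{equation}

\medskip
\emph{Proof of Item 1:}
Near $T$, one has $u>0$ and
\[
M\dot u=G_3-f_0-kh^{-a}(u-\gamma h^{1-\nu}).
\]
Since $h$ and $G$ are bounded, the right-hand side is negative when $u$ exceeds a constant. Thus $u$ is bounded, and $h^a\phi_3=h^{a-1}u\to0$. By \eqref{eq:phi} and $\bar q_3=-1$,
\[
E_3=\gamma(1-\nu)\big(\gamma h^{1-2\nu}+h^{a-\nu}z_3\big)+ah^{a-1}uz_3=o(1)(1+z_3).
\]
Equations \eqref{eq:z} and \eqref{eq:force} give $h^a\dot z_3\le-(k/M-o(1))z_3+C$. Hence $z_3$, which is nonnegative, is bounded, and
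\begin{equation}\label{eq:rate}
h^\nu\phi_3=\gamma+O(h^{a-1+\nu}).
\end{equation}
If $\nu=0$, then $\phi_3=-\frac{d}{dt}\log h$ is bounded, so $h\to0$ forces $T=\infty$. By \eqref{eq:descent}, $h$ decays exponentially. Thus $\frac{d}{dt}\log(e^{\gamma t}h)=\gamma-\phi_3$ is integrable, and $e^{\gamma t}h$ has a finite positive limit. If $\nu>0$, then $\frac{d}{dt}h^\nu=-\nu h^\nu\phi_3\to-\nu\gamma$. Hence $T<\infty$ and $h^\nu\sim\nu\gamma(T-t)$. Item 1 follows from $d=rh$.

\medskip
\emph{Proof of Item 2:}
By \eqref{eq:phi} and \eqref{eq:rate},
\begin{equation}\label{eq:Ebound}
\|E\|\le Ch^{1-2\nu}(1+\|w\|+\|z\|).
\end{equation}
Equations \eqref{eq:z}, \eqref{eq:w} and \eqref{eq:force} then give, near $T$,
\[
h^a\frac{d}{dt}\|z\|\le-c\|z\|+C\|w\|+C,\qquad
h^\nu\frac{d}{dt}\|w\|\le-(\kappa-\gamma-o(1))\|w\|+h^{a-1+\nu}\|z\|.
\]
By Lemma \ref{lem:gain}, $z$ and $w$ are bounded. The assertions on $F_T$ follow from \eqref{eq:alloc}, and \eqref{eq:phi} gives $\|v\|=d\|\phi\|=O(d^{1-\nu})$. For $\delta$ as in the statement, \eqref{eq:w} yields
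\[
h^\nu\frac{d}{dt}\|h^{-\delta}w\|\le-\big(\kappa-(1+\delta)\gamma-o(1)\big)\|h^{-\delta}w\|+Ch^{a-1+\nu-\delta}.
\]
Hence $h^{-\delta}w$ is bounded, and $\|\pi_\eta\xi\|=d\|w\|=O(d^{1+\delta})$.

\medskip
\emph{Proof of Item 3:}
Estimate \eqref{eq:atterr} does not bound $\Omega=\lambda\omega$, so the closed-loop equations will be differentiated. Since $z$ and $\bar q$ are bounded, near $T$ one has $N=h^{-\mu}$ and $\lambda=h^{-\bar a}$, with $\bar a=a+4\mu$. Moreover,
\[
F=\Phi(z,\sigma):=(f_0+kz_3)\frac{b(\sigma)}{b_3(\sigma)}.
\]
From now on, $\sigma_d(z)$ is defined by \eqref{eq:sigmad} with $F_d=f_0\eta+kz$. It is smooth on $\{f_0+kz_3>0\}$, where
\begin{equation}\label{eq:manifold}
\Phi(z,\sigma_d(z))=f_0\eta+kz.
\end{equation}
Let $X=(z,\sigma,\omega)$ and $D=\operatorname{diag}(h^aI_3,h^{\bar a}I_6)$. Near $T$, equations \eqref{eq:mrp}, \eqref{eq:att} and \eqref{eq:z} read
\begin{equation}\label{eq:X}
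D\dot X=H(X)+(G/M,0,0)+\mathcal E,
\end{equation}
with
\[
H(X)=\begin{pmatrix}-\Phi(z,\sigma)/M\\ B(\sigma)\omega\\ -\J^{-1}\big[\omega_\times\J\omega+k_RB(\sigma)^\top(\sigma-\sigma_d(z))+k_\Omega\omega\big]\end{pmatrix},\qquad
\mathcal E=\begin{pmatrix}E\\0\\-\bar ah^{\bar a}\phi_3\omega+h^{2\bar a}\J^{-1}\tau\end{pmatrix}.
\]
Since $X$ is bounded, $z_3\ge0$ and $b_3\ge b_{d,3}/2\ge c$, both $X$ and $(z,\sigma_d(z),0)$ remain in a compact subset of the open set $\{f_0+kz_3>0,\ b_3(\sigma)>0\}$ on which $H$ is smooth. Near $T$, the function $X$ is of class $C^{j+1}$ if the disturbances are of class $C^j$.

After substitution of \eqref{eq:phi}, every entry of $\mathcal E$ and of $\dot D$ is a finite sum of terms $h^\theta P(X,w,\tau)$, where $P$ is a polynomial and $\theta\ge1-2\nu$. Likewise, $\dot h/h$ and the entries of $\dot w$ are finite sums of terms $h^\theta P(X,w)$ with $\theta\ge-\nu$. Each time derivative therefore lowers the exponents by at most $\nu$, and
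\begin{equation}\label{eq:rem}
\begin{gathered}
\|\dot D\|\le Ch^{1-2\nu},\qquad \|\dot{\mathcal E}\|+\|\ddot D\|\le Ch^{1-3\nu}(1+\|\dot X\|),\\
\|\ddot{\mathcal E}\|\le Ch^{1-4\nu}(1+\|\dot X\|^2+\|\ddot X\|),
\end{gathered}
\end{equation}
where the last bound uses the hypothesis of Item 4. All these powers of $h$ tend to zero because $\nu<1/4$.

\smallskip
\emph{Claim.} Let $Z$ be an $\R^9$-valued function of class $C^1$ near $T$ such that
\begin{equation}\label{eq:var}
\|D\dot Z-H'(X)Z\|\le o(1)\|Z\|+\varrho(t),
\end{equation}
with $\varrho\ge0$ bounded. Then $Z$ is bounded, and $Z\to0$ if $\varrho\to0$.

\smallskip
To prove the Claim, write $Z=(Z_z,Z_\sigma,Z_\omega)$, $S=\sigma_d'(z)$ and $\tilde Z=Z_\sigma-SZ_z$. Let $\mathcal R$ denote any term of norm at most $o(1)\|Z\|+C\varrho$. By \eqref{eq:atterr}, $\sigma-\sigma_d\to0$ and $\omega\to0$. Differentiating \eqref{eq:manifold} with respect to $z$ and using uniform continuity shows that $\partial_z\Phi+(\partial_\sigma\Phi)S=kI_3+o(1)$ along the solution. Hence \eqref{eq:var} gives
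\begin{align*}
h^a\dot Z_z&=-\tfrac kMZ_z-\tfrac1M(\partial_\sigma\Phi)\tilde Z+\mathcal R,\\
h^{\bar a}\dot Z_\sigma&=BZ_\omega+\mathcal R,\\
h^{\bar a}\J\dot Z_\omega&=-k_RB^\top\tilde Z-k_\Omega Z_\omega+\mathcal R.
\end{align*}
The matrix $h^a\dot S$ is bounded because $h^a\dot z$ is bounded. Therefore
\[
h^{\bar a}\dot{\tilde Z}=h^{\bar a}\dot Z_\sigma-h^{4\mu}\big(S\,h^a\dot Z_z+h^a\dot S\,Z_z\big)=BZ_\omega+\mathcal R .
\]
Also $h^{\bar a}\dot B\to0$, since $h^{\bar a}\dot\sigma=B\omega\to0$. Set $u_1=\|Z_z\|$ and $u_2=V_\sigma(\tilde Z,Z_\omega)^{1/2}$, so that $\|Z\|\le C(u_1+u_2)$. Direct differentiation gives
\[
h^{\bar a}\frac{d}{dt}u_2^2\le-Q_\sigma(\tilde Z,Z_\omega)+u_2\big(o(1)\|Z\|+C\varrho\big).
\]
By \eqref{eq:VQ} and the equation for $Z_z$, near $T$,
\[
h^a\dot u_1\le-cu_1+Cu_2+C\varrho,\qquad h^{\bar a}\dot u_2\le-cu_2+o(1)u_1+C\varrho .
\]
Finally, $h^{-a}\ge\phi_3=-\frac{d}{dt}\log h$ near $T$, so $\int^Th^{-a}dt=\infty$. Lemma \ref{lem:gain} proves the Claim.

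\smallskip
Differentiating \eqref{eq:X} gives
\begin{equation}\label{eq:X1}
D\ddot X-H'(X)\dot X=-\dot D\dot X+(\dot\triangle/M,0,0)+\dot{\mathcal E}.
\end{equation}
By \eqref{eq:rem}, $Z=\dot X$ satisfies \eqref{eq:var} with $\varrho=\|\dot\triangle\|/M+o(1)$. Thus $\dot X$ is bounded, and so is $\Omega=B^{-1}\dot\sigma$. Equations \eqref{eq:z} and \eqref{eq:Ebound} give $\dot v=r(h^a\dot z-E)=O(h^{1-2\nu})$.

\medskip
\emph{Proof of Item 4:}
Differentiating \eqref{eq:X1} gives
\[
DX^{(3)}-H'(X)\ddot X=H''(X)[\dot X,\dot X]-2\dot D\ddot X-\ddot D\dot X+(\ddot\triangle/M,0,0)+\ddot{\mathcal E}.
\]
By \eqref{eq:rem} and the boundedness of $\dot X$, the function $Z=\ddot X$ satisfies \eqref{eq:var} with $\varrho=C\|\dot X\|^2+\|\ddot\triangle\|/M+o(1)$. Hence $\ddot\sigma$ is bounded. So are
\[
\dot\Omega=B^{-1}(\ddot\sigma-\dot B\Omega)\qquad\text{and}\qquad\Gamma=\J\dot\Omega+\Omega_\times\J\Omega-\tau .
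\]
In the nominal case, the Claim gives first $\dot X\to0$ and then $\ddot X\to0$. Thus $\Omega$, $\dot\Omega$ and $\Gamma$ tend to zero. Since $\dot v\to0$, one has $F\to mge_3$, so $F_T\to mg$ and $b\to e_3$. By \eqref{eq:atterr}, $b_d\to e_3$. Hence $\sigma_d\to0$, $\sigma\to0$ and $R\to I_3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:force}}
\begin{proof}
Step 1 of Appendix A uses only $F_3\le f$ and $f_0<\inf_tG_3$. With the attitude variables absent, the proof in Step 3 that $t_0<T$ and $h\to0$ uses only Step 1 and $\|F\|\le C(1+\|z\|)$. These conditions hold for $F=F_d$, whatever the sign of $f_0$. Relation \eqref{eq:force} is then immediate from \eqref{eq:descent}. The proofs of Items 1 and 2 give the boundedness of $z$, hence of $F$, and all the assertions on $d$, $\xi$ and $v$.

Near $T$, equation \eqref{eq:z} reads $h^a\dot z=(G-f_0\eta-kz)/M+E$. As in \eqref{eq:rem}, $\|\dot E\|\le Ch^{1-3\nu}(1+\|\dot z\|)$. If $\dot\triangle$ is bounded and continuous, differentiation gives
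\[
h^a\frac{d}{dt}\|\dot z\|\le-\big(k/M-o(1)\big)\|\dot z\|+C .
\]
Thus $\dot z$ is bounded, and $\dot v=r(h^a\dot z-E)=O(h^{1-2\nu})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:spherical}}
\begin{proof}
At the point $\xi=s_j-d\eta$ above the $j$th marker, the spherical centroid equals
\[
q^j(d)=-\frac1n\eta+\frac1n\sum_{i\ne j}\frac{s_j-s_i-d\eta}{\|s_j-s_i-d\eta\|}.
\]
This function is smooth for $d\ge0$, including at $d=0$, and $\eta^\top q^j(d)\le-1/n$. Choose $\phi^*>0$ with $\eta^\top\mathcal F(q^j(0),\phi^*\eta)>f_0$. Let $d(t)=d_0e^{-\phi^*t}$ and $\xi(t)=s_j-d(t)\eta$. Along this curve $\phi=\phi^*\eta$. The curve solves \eqref{eq:trans} with $F=\mathcal F(q_t,\phi)$ when
\[
G(t)=\mathcal F\big(q^j(d(t)),\phi^*\eta\big)-m(\phi^*)^2d(t)\eta .
\]
The disturbance $\triangle=G-mge_3$ is bounded and has two bounded continuous derivatives. It satisfies \eqref{eq:f0} if $d_0>0$ is small enough, and $\xi(t)\to s_j$. Since the markers are distinct, at least one of them differs from the center of the pad.
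\end{proof}

\end{document}
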